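\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\size}{\mathsf{size}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{The Price of Normalization:\\ Tight Approximability of Softmax Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The softmax unit turns the scores of an attention layer into a probability distribution. To model its training, Deng, Li and Song introduced softmax regression: given $A\in\R^{n\times d}$ and $b\in\R^n$, solve
\[
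\min_x \|\langle\exp(Ax),{\bf 1}_n\rangle^{-1}\exp(Ax)-b\|_2^2 .
\]
Their algorithm solves a heavily regularized version from a warm start.

We determine how well the problem itself can be solved, with no regularizer, no warm start and no bound on $\|A\|$ or $\|x\|_2$. For relative error, we give a randomized polynomial-time $O(n)$-approximation. We show that a factor $n^{1-\gamma}$ is NP-hard for every $\gamma>0$, even when $d\le n^\gamma$. Without normalization a factor $O(d)$ is achievable. For additive error $\epsilon$ and $\|b\|_1\le1$, we give a deterministic algorithm that runs in time $n^{O(1/\epsilon)}$, and in time $2^{O(1/\epsilon)}$ when $\rank(A)\ge30/\epsilon$, up to polynomial factors. Both exponents are optimal under Gap-ETH. We also give an $O(nd^2)$-approximation for fitting a whole attention matrix.
\end{abstract}

\section{Introduction}

Transformers \cite{vsp+17} are built from attention layers. Each row of an attention matrix is obtained by exponentiating $n$ linear scores and dividing by their sum. Li, Song and Zhou \cite{lsz23} studied the first operation through \emph{exponential regression}, $\min_x\|\exp(Ax)-b\|_2^2$. Deng, Li and Song \cite{dls23} added the second.

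\begin{definition}[Softmax Regression \cite{dls23}]
For $A\in\R^{n\times d}$ and $b\in\R^n$, let
\[
f(x):=\langle\exp(Ax),{\bf 1}_n\rangle^{-1}\exp(Ax),\qquad L(x):=\|f(x)-b\|_2^2 .
\]
The task is to minimize $L$. We write $\OPT:=\inf_{x\in\R^d}L(x)$.
\end{definition}

The version with all rows was formulated soon afterwards.

\begin{definition}[Attention Regression \cite{gsx23}]
For $A_1,A_2\in\R^{n\times d}$ and $B\in\R^{n\times n}$, minimize
$\|D(X)^{-1}\exp(A_1XA_2^\top)-B\|_F^2$ over $X\in\R^{d\times d}$, where $D(X):=\diag(\exp(A_1XA_2^\top){\bf 1}_n)$.
\end{definition}

The theorem of \cite{dls23} concerns $L(x)+\|\diag(w)Ax\|_2^2$, where $b\ge0$, $\|b\|_1\le1$ and every $w_i^2\ge100$. This regularizer dominates the loss. Comparison with $x=0$ shows that the minimizer has $\|Ax\|_2^2\le1/50$. Every entry of its softmax is therefore within a factor $e^{0.2}$ of $1/n$, whatever $b$ is. So the motivating question remains:
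\begin{center}
\emph{How well can an efficient algorithm fit a softmax unit, and what does normalization cost?}
\end{center}

\subsection{Our Result}

Inputs are rational, and $\size$ denotes their bit length. The value $\OPT$ may be zero and unattained. We therefore call an algorithm a \emph{$\rho$-approximation} if, given $\zeta\in(0,1)$, it finds a point of loss at most $\rho\cdot\OPT+\zeta$ in time $\poly(\size,\log(1/\zeta))$.

\begin{theorem}[Relative error, informal version of Theorem~\ref{thm:rel}]
For softmax regression,
\begin{itemize}
\item there is a randomized $O(n)$-approximation for arbitrary $A$ and $b$;
\item for every constant $\gamma\in(0,1)$, an $n^{1-\gamma}$-approximation is NP-hard, even if $d\le n^\gamma$ and $b$ is a probability vector.
\end{itemize}
\end{theorem}

In particular, no ratio polynomial in $d$ is possible unless $\mathrm{P}=\mathrm{NP}$. The global optimum can still be approached to any fixed additive accuracy in polynomial time.

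\begin{theorem}[Additive error, informal version of Theorem~\ref{thm:add}]
Let $\|b\|_1\le1$. A deterministic algorithm finds $x$ with $L(x)\le\OPT+\epsilon$
\begin{itemize}
\item in time $n^{O(1/\epsilon)}\poly(\size)$ for every $A$;
\item in time $2^{O(1/\epsilon)}\poly(\size)$ if $\rank(A)\ge30/\epsilon$.
\end{itemize}
Under Gap-ETH, neither exponent can be improved to $o(1/\epsilon)$.
\end{theorem}

Thus, at a fixed accuracy, having many independent features makes global optimization easier.

\begin{theorem}[Neighboring problems, informal version of Theorem~\ref{thm:att}]
Exponential regression with $b\ge0$ has an $O(d)$-approximation. Attention regression has an $O(nd^2)$-approximation, and a factor $n^{1-\gamma}$ is NP-hard for it even if $d\le n^\gamma$.
\end{theorem}

To our knowledge, these are the first worst-case approximation guarantees for unregularized softmax regression. The algorithms solve linear and convex quadratic programs. We do not claim input-sparsity running times.

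\paragraph{Roadmap.}
Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:tech} explains the ideas, and Section~\ref{sec:preli} collects tools. Section~\ref{sec:net} gives the additive algorithms. Sections~\ref{sec:pivot} and~\ref{sec:restore} give the two halves of the $O(n)$-approximation. Section~\ref{sec:att} treats attention and exponential regression. Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:main} assembles the theorems.

\section{Related Work}\label{sec:related}

\subsection{Attention Theory}

\paragraph{Optimization.}
The closest work is \cite{dls23}. Like \cite{lsz23} and the rescaled variant \cite{gsy23}, it makes the objective strongly convex by regularization and runs an approximate Newton method near the minimizer. The papers \cite{lsx+23,gsx23} use softmax and attention regression to study in-context learning, and prove Lipschitz estimates.

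\paragraph{Computation.}
Lower bounds are known for evaluating attention \cite{as23} and for certifying its output over a set of inputs \cite{ata26}. In those problems the weights are given.

\subsection{Regression and Approximation Algorithms}

\paragraph{Nonconvex regression.}
For one ReLU unit, \cite{dwx18} gives a worst-case ratio linear in the number of samples. Constant ratios for single neurons are known under distributional assumptions \cite{dgk+20,wzdd23}. As a function of $y$, the loss $(e^y-b)^2$ saturates on one side, like the Tukey loss \cite{cww19}. These objectives are sums over coordinates, whereas normalization couples all coordinates.

\paragraph{Tools that we borrow.}
Fitting a sample that avoids the outliers goes back to \cite{fb81}; see also \cite{bk02}. Our leave-one-out count follows the sampling lemmas of \cite{cla95,gw01} and their leverage-score version \cite{clm+15}. Counting tight constraints at a vertex is the rounding principle of \cite{bf81}. Lemma~\ref{lem:helly} combines the Helly argument for unsatisfied linear relations \cite{ak98} with the local-ratio method \cite{be85}. Our reductions use graph products \cite{bs92} and the neighborliness of the moment curve \cite{gal63}.

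\section{Technique Overview}\label{sec:tech}

\paragraph{Normalization as a mass constraint.}
Let $V$ be spanned by ${\bf 1}_n$ and the columns of $A$. The possible outputs are the vectors $\exp(y)$ with $y\in V$ and mass $m(y):=\sum_ie^{y_i}=1$. The condition $m(y)\le1$ is convex, and the condition $m(y)\ge1$ is not. Our algorithms for softmax regression solve a convex problem under the first condition and then put back the missing mass.

\paragraph{Vertices carry mass.}
Confine each $e^{y_i}$ to an interval of a grid with spacing about $1/k$. This defines a polyhedron in $V$. At a vertex, at least $\dim V$ coordinates sit at positive grid values, so the mass is at least $\dim(V)/k$. If $\dim V\ge k$, a walk toward any vertex restores the mass and moves each entry by $O(1/k)$. If $\dim V<k$, we can list all vertices.

\paragraph{Missing mass certifies free directions.}
Let $t\approx\sqrt{\OPT}$. A linear program finds $q=\exp(y)$ with $\|q-b\|_\infty=O(t)$. However, $q$ may miss mass $nt$, so rescaling it only gives ratio $O(n^2)$.

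We instead fit a random sample of the coordinates by least squares on the logarithmic scale. Call a sampled coordinate a \emph{pivot} if its leverage exceeds $1/2$. We show that with probability $\Omega(1/n)$ the missing mass is $O(t\sqrt{n(r+1)})$, where $r$ is the number of pivots. The pivots also give $\Omega(r)$ directions that move the large entries of $q$ very little. A vertex argument in these directions spreads the missing mass in pieces of size $O(t\sqrt{n/r})$. The cost is $O(r\cdot t^2n/r)=O(nt^2)$ for every $r$.

\paragraph{Spreading mass is hard.}
Our hard targets force constant mass onto rows that should receive almost none. The loss is then inversely proportional to the number of rows that share this mass. We make this number count tuples from an independent set.

\section{Preliminary}\label{sec:preli}

This section fixes notation and shows how to handle $\exp$ in rational arithmetic.

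\subsection{Notations}

We assume $n\ge2$. We write $u_+:=\max\{u,0\}$, and we apply scalar functions to vectors entrywise. Let
\[
V:=\{Ax+z{\bf 1}_n: x\in\R^d,\ z\in\R\},\quad m(y):=\langle\exp(y),{\bf 1}_n\rangle,\quad \sigma(y):=\exp(y)/m(y).
\]
From a rational $y\in V$, linear algebra gives $x$ with $f(x)=\sigma(y)$. Conversely, every $f(x)$ equals $\exp(y)$ for some $y\in V$ with $m(y)=1$.

\subsection{Basic Algebras}

\begin{fact}\label{fac:basic}
Let $\psi(s):=e^s-1-s\ge0$. Then
\begin{itemize}
\item Part 1. $\|\sigma(y)-\exp(y)\|_1=|m(y)-1|$.
\item Part 2. $\|p-b\|_2^2-\|q-b\|_2^2\le\|p-q\|_\infty(\|p\|_1+\|q\|_1+2\|b\|_1)$.
\item Part 3. $\psi(s)\ge e^s/4$ for $s\ge1$, and $(e^s-1)^2\le2\max\{1,e^s\}\psi(s)$ for all $s$.
\item Part 4. $|e^s-1|\le2|s|$ for $s\le1$, and $|\ln u|\le2|u-1|$ for $u\ge1/2$.
\end{itemize}
\end{fact}
\begin{proof}
For Part 3, we have $(1+s)e^{-s}\le2/e<3/4$ when $s\ge1$. For its second claim, compare $(e^s-1)^2/2=\int_0^s(e^u-1)e^u\,du$ with $\psi(s)=\int_0^s(e^u-1)\,du$. The other parts are immediate.
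\end{proof}

\subsection{Basic Polyhedral Tools}

\begin{fact}[\cite{gls88,ktk79}]\label{fac:poly}
A nonempty polyhedron that contains no line has a vertex. If it is defined by inequalities in a space of dimension $D$, at least $D$ of them are tight at each vertex. For rational data, the following can be done exactly in polynomial time:
\begin{itemize}
\item solving a linear program, and finding a vertex;
\item minimizing a nonnegative convex quadratic function over a nonempty polyhedron;
\item diagonalizing a quadratic form by a rational change of basis.
\end{itemize}
\end{fact}

\subsection{Handling the Exponential}

\begin{lemma}\label{lem:pl}
Given rationals $0\le a<a'$ and $\eta>0$, we can compute a closed interval $J$, with endpoints rational or $-\infty$, and a maximum $\phi\ge0$ of rational affine functions such that
\begin{itemize}
\item Part 1. If $a\le e^s\le a'$, then $s\in J$. If $s\in J$, then $a-\eta\le e^s\le a'+\eta$.
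\item Part 2. For $s\in J$, we have $e^s-\eta\le\phi(s)\le e^s$.
\end{itemize}
The time is polynomial in the bit length and in $(a'-a)/\eta$.
\end{lemma}
\begin{proof}
Round $\ln a$ down and $\ln a'$ up to get $J$. For every positive multiple $c$ of $\eta/2$ in $[a-2\eta,a'+\eta]$, take the tangent $c(1+s-\ln c)$ and lower its intercept by at most $\eta/2$ to a rational number. Let $\phi$ be the maximum of these functions and $0$. Then $\phi(s)\le e^s$. If $s\in J$ and $e^s>\eta$, some such $c$ lies in $[e^s-\eta/2,e^s]$. Its tangent has value at least $c$ at $s$, so $\phi(s)\ge e^s-\eta$.
\end{proof}

Such functions enter linear and quadratic programs through auxiliary variables $u_i\ge\phi(y_i)$.

\begin{lemma}[Bisection]\label{lem:bisect}
If the following conditions hold
\begin{itemize}
\item $y^-,y^+$ are rational vectors whose entries are bounded above by $O(\log n)$,
\item $m(y^-)\le1+\eta$ and $m(y^+)\ge1-\eta$,
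\end{itemize}
then we can find a rational $y$ on the segment $[y^-,y^+]$ with $|m(y)-1|\le2\eta$, in time polynomial in the bit length and $\log(1/\eta)$.
\end{lemma}
\begin{proof}
Estimate $m$ at the midpoint within $\eta$. Replace $y^-$ by the midpoint if the estimate is at most $1$, and replace $y^+$ otherwise. Both conditions persist. Along the segment, $m$ is Lipschitz with constant $\poly(n)\|y^+-y^-\|_\infty$. After polynomially many steps it varies by at most $\eta$, and we return $y^-$.
\end{proof}

We always run bisection for this fixed number of steps. If its second condition fails, it only produces a useless candidate.

\section{Softmax Family Has a Small Net}\label{sec:net}

Section~\ref{sec:cells} divides $V$ into cells. Section~\ref{sec:anyrank} builds a net from them, and Section~\ref{sec:highrank} gives a faster method for large rank.

\subsection{Cells}\label{sec:cells}

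\begin{definition}
Fix an integer $k\ge1$ and let $\eta:=1/(2k)$. Let $g_0:=-\infty$. For $j\in[k+1]$, choose a rational $g_j$ with $j/k\le e^{g_j}<(j+1)/k$. For $\nu\in\mathbb{Z}_{\ge0}^n$ with $\|\nu\|_1\le k$, define the cell
\[
C_\nu:=\{y\in V: g_{\nu_i}\le y_i\le g_{\nu_i+1}\text{ for all }i\in[n]\}.
\]
Let $\phi$ be given by Lemma~\ref{lem:pl} for the range $[0,3]$ and precision $\eta/n$.
\end{definition}

\begin{lemma}\label{lem:cell}
There are at most $(n+1)^k$ cells, and
\begin{itemize}
\item Part 1. Every $y\in V$ with $m(y)\le1+\eta$ lies in a cell.
\item Part 2. Points $y,y'$ of one cell satisfy $\|\exp(y)-\exp(y')\|_\infty\le2/k$.
\item Part 3. On a nonempty cell, $m$ attains its maximum at a vertex.
\item Part 4. Every vertex $y$ of a cell has $m(y)\ge\dim(V)/k$.
\end{itemize}
\end{lemma}
\begin{proof}
A vector $\nu$ is a multiset of at most $k$ elements of $[n]$, which gives the count.

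{\bf Proof of Part 1.} Let $\nu_i$ be the largest $j$ with $g_j\le y_i$. Then $\nu_i\le ke^{y_i}$, so the integer $\|\nu\|_1$ is at most $k+1/2$.

{\bf Proof of Part 2.} Both $e^{y_i}$ and $e^{y_i'}$ lie in $[\nu_i/k,(\nu_i+2)/k]$.

{\bf Proof of Part 3.} Every recession direction of a cell is entrywise nonpositive. So the cell contains no line, and each of its points is entrywise at most a convex combination of vertices. The function $m$ is convex and increasing.

{\bf Proof of Part 4.} By Fact~\ref{fac:poly}, at least $\dim V$ inequalities are tight. They concern distinct coordinates, and each such coordinate has $e^{y_i}\ge e^{g_1}\ge1/k$.
\end{proof}

\subsection{Arbitrary Rank}\label{sec:anyrank}

\begin{lemma}\label{lem:net}
In time $n^{O(k)}\poly(\size)$ we can compute a list such that, for every $x^*\in\R^d$, some listed $x$ has $\|f(x)-f(x^*)\|_\infty\le3/k$.
\end{lemma}
\begin{proof}
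For each cell, use linear programming to find a point $y^-$ of the cell with $\sum_i\phi(y_i^-)\le1$. Skip the cell if there is none. If $\dim V\ge k$, let $y^+$ be any vertex. Otherwise list the at most $(2n)^k$ vertices, and let $y^+$ be one whose mass is within $\eta$ of the largest. Apply bisection, and list the $x$ that corresponds to its output $y$.

Write $f(x^*)=\exp(y^*)$ with $y^*\in V$, and consider a cell containing $y^*$. It is not skipped, and $m(y^-)\le1+\eta$. Part 4 or Part 3 of Lemma~\ref{lem:cell} gives $m(y^+)\ge1-\eta$. So $y$ lies in this cell and $|m(y)-1|\le1/k$. Part 2 of Lemma~\ref{lem:cell} and Part 1 of Fact~\ref{fac:basic} finish the proof.
\end{proof}

\subsection{Large Rank}\label{sec:highrank}

\begin{lemma}\label{lem:highrank}
If $\dim V\ge k$ and $\|b\|_1\le1$, then in time $4^k\poly(\size)$ we can compute a list such that, for every $x^*$, some listed $x$ has $L(x)\le L(x^*)+29/k$.
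\end{lemma}
\begin{proof}
Let $H:=\{i:|b_i|>1/k\}$, so that $|H|<k$. There are at most $4^k$ vectors $\nu\in\mathbb{Z}_{\ge0}^H$ with $\|\nu\|_1\le k$. For each of them, solve
\[
\min\sum_{i\notin H}\phi(y_i)^2\quad\text{s.t.}\quad y\in V,\quad y\le0,\quad \sum_i\phi(y_i)\le1,\quad g_{\nu_i}\le y_i\le g_{\nu_i+1}\ (i\in H).
\]
If it is feasible, let $y^-$ be a minimizer and $q:=\exp(y^-)$. Then $\|q\|_1\le1+\eta\le3/2$. Take a cell containing $y^-$ and a vertex $y^+$ of it. We have $m(y^+)\ge1$. As above, bisection gives $x$ with $\|f(x)-q\|_\infty\le3/k$, and we list $x$.

Write $p^*=f(x^*)=\exp(y^*)$, and choose $\nu$ for which $y^*$ is feasible. Since $q_i^2-\phi(y_i^-)^2\le2q_i\eta/n$, optimality gives $\sum_{i\notin H}(q_i^2-(p_i^*)^2)\le1.5/k$. Hence
\[
\|q-b\|_2^2-L(x^*)\le\frac9k+\sum_{i\notin H}\big(q_i^2-(p_i^*)^2\big)-2\sum_{i\notin H}b_i(q_i-p_i^*)\le\frac{9+1.5+5}{k},
\]
where the first step applies Part 2 of Fact~\ref{fac:basic} on $H$, and the second uses $|b_i|\le1/k$ off $H$. The same fact gives $L(x)\le\|q-b\|_2^2+13.5/k$.
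\end{proof}

\section{Missing Mass is Bounded by Pivots}\label{sec:pivot}

Section~\ref{sec:pivotdef} defines a random quadratic program. Section~\ref{sec:pivotone} proves two deterministic estimates, and Section~\ref{sec:pivotgood} bounds the mass that its solution misses.

\subsection{Definitions}\label{sec:pivotdef}

Throughout Sections~\ref{sec:pivot} and~\ref{sec:restore}, we assume that
\begin{itemize}
\item $b$ is a probability vector and $t\in(0,2]$ is a given rational number;
\item some unknown $y^*\in V$ has $m(y^*)=1$, and $p^*:=\exp(y^*)$ satisfies $\|p^*-b\|_2\le t$.
\end{itemize}

\begin{definition}[Weights and feasible region]\label{def:P}
Let
\[
w_i:=\frac{b_i^2}{32t^2},\qquad H:=\{i:b_i\ge4t\},\qquad\Lambda:=\{i:0<b_i<4t\},
\]
and write $w(I):=\sum_{i\in I}w_i$. For $b_i>0$, fix a rational $\ell_i\in[\ln b_i,\ln b_i+t]$. For $b_i=0$, set $\ell_i:=0$. Let $J_i,\phi_i$ be given by Lemma~\ref{lem:pl} for the range $[(b_i-t)_+,b_i+t]$ and precision $t/n$. Define
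\[
P:=\Big\{y\in V: y_i\in J_i\text{ for all }i,\ \sum_i\phi_i(y_i)\le1\Big\}.
\]
\end{definition}

We have $w_i<1/2$ on $\Lambda$. By Lemma~\ref{lem:pl}, $y^*\in P$, and every $y\in P$ satisfies
\begin{equation}\label{eq:P}
\|\exp(y)-b\|_\infty\le2t,\qquad m(y)\le1+t .
\end{equation}

\begin{definition}[Sampled fit and pivots]\label{def:pivot}
For $R\subseteq\Lambda$, let
\[
Q_R(v):=\sum_{i\in H}w_iv_i^2+\sum_{i\in R}v_i^2,\qquad\Phi(R):=\min_{y\in P}Q_R(y-\ell).
\]
Let $y^R$ be the minimizer returned by a fixed deterministic algorithm. The set of \emph{loose} coordinates is
\[
S(R):=\{i\in\Lambda: v_i^2>Q_{R\setminus\{i\}}(v)\text{ for some }v\in V\}.
\]
The set of \emph{pivots} is $T(R):=S(R)\cap R$.
\end{definition}

All of these can be computed in polynomial time by Fact~\ref{fac:poly}. Whether $i$ is loose does not depend on whether $i\in R$.

\subsection{Lost Coordinates and One-Step Increments}\label{sec:pivotone}

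\begin{lemma}\label{lem:lost}
Let $Z:=\{i:p_i^*<b_i/2\}$. Then
\begin{itemize}
\item Part 1. $Z\subseteq\Lambda$ and $w(Z)\le1/8$.
\item Part 2. $\sum_{i\notin Z}w_i(y_i^*-\ell_i)^2\le1/3$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} On $Z$ we have $0<b_i<2|p_i^*-b_i|$. So $b_i<2t$ there, and $\sum_{i\in Z}b_i^2\le4t^2$.

{\bf Proof of Part 2.} For $i\notin Z$, Part 4 of Fact~\ref{fac:basic} gives $b_i|y_i^*-\ell_i|\le2|p_i^*-b_i|+tb_i$. The right side has $\ell_2$ norm at most $3t$, so the sum is at most $9/32$.
\end{proof}

\begin{lemma}\label{lem:inc}
The function $\Phi$ is nondecreasing under inclusion. If $i\in\Lambda\setminus(R\cup S(R))$, then
\[
\Phi(R\cup\{i\})-\Phi(R)\ge\tfrac12(y_i^R-\ell_i)^2 .
\]
\end{lemma}
\begin{proof}
The first claim is clear. For every $y\in P$,
\begin{align*}
Q_{R\cup\{i\}}(y-\ell)
&\ge\Phi(R)+Q_R(y-y^R)+(y_i-\ell_i)^2\\
&\ge\Phi(R)+(y_i-y_i^R)^2+(y_i-\ell_i)^2\\
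&\ge\Phi(R)+\tfrac12(y_i^R-\ell_i)^2,
\end{align*}
where the first step uses first-order optimality of $y^R$ on the convex set $P$, the second uses that $i$ is not loose, and the third uses $a^2+c^2\ge(a-c)^2/2$.
\end{proof}

\subsection{A Random Sample is Good}\label{sec:pivotgood}

\begin{definition}\label{def:good}
A set $R\subseteq\Lambda$ with $r:=|T(R)|$ pivots is \emph{good} if
\begin{itemize}
\item[(a)] $\Phi(R)\le2r+3$,
\item[(b)] $1-m(y^R)\le t\sqrt{n(64r+100)}$,
\item[(c)] $\sum_{j\in R}\ln^2(4t/b_j)\le6n$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:good}
If the following conditions hold
\begin{itemize}
\item $\theta$ is uniform in $[1/2,1]$,
\item given $\theta$, each $i\in\Lambda$ is put in $R$ independently with probability $\theta w_i$,
\end{itemize}
then $R$ is good with probability at least $1/(5n)$.
\end{lemma}
\begin{proof}
Let $\Gamma:=\Lambda\setminus Z$ and $R':=R\cap\Gamma$. We first study $R'$. Write $y,S,T$ for $y^{R'},S(R'),T(R')$, and let
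\[
X:=\sum_{i\in\Gamma\setminus(R'\cup S)}w_i(y_i-\ell_i)^2,\qquad Y:=\Phi(R')+X+w(S\cap\Gamma).
\]

{\bf Step 1. Coordinates that are not loose.}
Let $F(\theta):=\E[\Phi(R')\mid\theta]$. Since $\Phi(R')\le Q_{R'}(y^*-\ell)$, Lemma~\ref{lem:lost} gives $0\le F\le1/3$. The expectation is multilinear in the probabilities $\theta w_i$. Differentiating it, as in the Margulis--Russo formula, gives
\[
F'(\theta)=\sum_{i\in\Gamma}w_i\,\E[\Phi(R'\cup\{i\})-\Phi(R'\setminus\{i\})\mid\theta]\ge\tfrac12\E[X\mid\theta],
\]
where the inequality is Lemma~\ref{lem:inc}. Averaging over $\theta$ gives $\E[X]\le4(F(1)-F(1/2))\le4/3$.

{\bf Step 2. Loose coordinates.}
Given $\theta$, the events $i\in S$ and $i\in R'$ are independent. Therefore
\[
\E[\,|T|\mid\theta]=\sum_{i\in\Gamma}\theta w_i\Pr[i\in S\mid\theta]\ge\tfrac12\E[w(S\cap\Gamma)\mid\theta].
\]
With Step 1, this gives $\E[Y]\le2\E|T|+5/3$. The variable $2|T|+3-Y$ thus has mean at least $1$, and it is at most $2n+3\le4n$. Hence
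\begin{equation}\label{eq:Y}
\Pr[\,Y\le2|T|+3\,]\ge1/(4n).
\end{equation}

{\bf Step 3. Conditions (a) and (b).}
The event in Eq.~\eqref{eq:Y} implies (a). Since $1-e^{-u}\le\min\{1,u\}$ for $u\ge0$, and $\ell_i\ge\ln b_i$ when $b_i>0$, we have
\[
(b_i-e^{y_i})_+^2\le32t^2w_i\min\{1,(y_i-\ell_i)^2\}.
\]
The sets $H\cup R'$, $\Gamma\setminus(R'\cup S)$, $S\cap\Gamma$ and $Z$ cover the support of $b$. Summing over them gives, on this event,
\[
\|(b-\exp(y))_+\|_2^2\le32t^2(Y+1/8)\le t^2(64|T|+100).
\]
Now (b) follows from $1-m(y)=\sum_i(b_i-e^{y_i})$ and the Cauchy--Schwarz inequality.

{\bf Step 4. Condition (c).}
For $i\in\Lambda$ let $a_i:=4t/b_i>1$. Then $w_i=1/(2a_i^2)$ and $\ln^2a_i\le a_i$. Given $\theta$, the sum $\sum_{j\in R'}\ln^2a_j$ therefore has mean and variance at most $n/2$. By Chebyshev's inequality, it exceeds $6n$ with probability at most $1/(60n)$.

{\bf Step 5. Returning to $R$.}
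Given $\theta$, the event $R\cap Z=\emptyset$ is independent of $R'$. It has probability at least $7/8$ by Lemma~\ref{lem:lost}. So $R$ is good with probability at least $\frac78(\frac1{4n}-\frac1{60n})\ge\frac1{5n}$.
\end{proof}

\section{Missing Mass Can Be Restored}\label{sec:restore}

Section~\ref{sec:free} turns the pivots into a subspace. Section~\ref{sec:walk} moves inside this subspace until the mass is one.

\subsection{Free Directions}\label{sec:free}

\begin{lemma}\label{lem:free}
Let $R\subseteq\Lambda$, $T=T(R)$ and $r=|T|$. In polynomial time we can find a rational subspace $U\subseteq V$ such that
\begin{itemize}
\item Part 1. $\dim U\ge r/3$.
\item Part 2. $Q_R(v)\le4\sum_{j\in T}v_j^2$ for all $v\in U$.
\end{itemize}
\end{lemma}
\begin{proof}
The form $Q_R$ defines an inner product on $V/\ker Q_R$. For $j\in T$, the functional $v\mapsto v_j$ is well defined there. Let $u_j$ be the vector that represents it. Since $j$ is a pivot, some $v$ has $v_j^2>Q_R(v)-v_j^2$. So $u_j$ has squared norm greater than $1/2$.

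The operator $\sum_{j\in T}u_ju_j^\top$ thus has rank at most $r$ and trace at least $r/2$. Its eigenvalues lie in $[0,1]$, because $\sum_{j\in T}v_j^2\le Q_R(v)$. If $r'$ of them exceed $1/4$, then $r'+(r-r')/4\ge r/2$, so $r'\ge r/3$.

It follows that the rational form $4\sum_{j\in T}v_j^2-Q_R(v)$ on $V$ has positive index at least $r/3$. Diagonalize it, and let $U$ be spanned by the basis vectors on which it is positive.
\end{proof}

\subsection{Walking Toward a Vertex}\label{sec:walk}

\begin{lemma}\label{lem:restore}
There is an absolute constant $C_0$ with the following property. Given $R\subseteq\Lambda$, we can compute at most two points of $V$ in polynomial time. If $R$ is good, one of them, $\widehat y$, satisfies $\|\sigma(\widehat y)-b\|_2^2\le C_0nt^2$.
\end{lemma}
\begin{proof}
Write $y:=y^R$, $q:=\exp(y)$, $T:=T(R)$, $r:=|T|$ and $\mu:=1-m(y)$. The first point is $y$. If $r\ge16$, Steps 1 and 2 below construct a second point.

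Suppose that $R$ is good. By Eq.~\eqref{eq:P}, $\|q-b\|_2\le2t\sqrt n$ and $\mu\ge-t$. If $\mu\le0$ or $r<16$, then $|\mu|\le34t\sqrt n$ by (b), and $y$ works by Part 1 of Fact~\ref{fac:basic}. In the remaining case, (b) gives
\begin{equation}\label{eq:mu}
r\ge16,\qquad0<\mu\le9t\sqrt{nr}.
\end{equation}

{\bf Step 1. A vertex with many tight caps.}
Choose an integer $\kappa$ such that $\lambda:=e^\kappa$ satisfies
\[
320\,t\sqrt{n/r}\le\lambda\le960\,t\sqrt{n/r}.
\]
Let $s_i:=\max\{1,\kappa-y_i\}$, so that $q_ie^{s_i}=\max\{eq_i,\lambda\}$. Choose a rational $\widehat q$ with $0\le\widehat q_i-q_i\le t/\|s\|_1$ for all $i$. With $U$ from Lemma~\ref{lem:free}, consider the polyhedron of all $v\in U$ such that
\[
\langle\widehat q,v\rangle=0,\qquad\sum_{j\in T}\frac{v_j}{s_j}=0,\qquad
\underbrace{v_i\le s_i\ \ (i\in[n])}_{\text{caps}},\qquad
\underbrace{v_j\ge-11s_j\ \ (j\in T)}_{\text{floors}} .
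\]
It contains $0$ and contains no line. Compute a vertex $v$. At least $r/3-2$ caps and floors are tight at $v$. If $z$ floors are tight, the second equation gives $0\le-11z+(r-z)$, so $z\le r/12$. Hence at least $r/4-2\ge r/8$ caps are tight.

{\bf Step 2. The mass crosses one.}
For $\tau\in[0,1]$,
\[
m(y+\tau v)=1-\mu+\tau\langle q,v\rangle+G(\tau),\qquad G(\tau):=\sum_iq_i\psi(\tau v_i).
\]
The caps give $\langle q,v\rangle=-\langle\widehat q-q,v\rangle\ge-t$. All terms of $G$ are nonnegative. By Part 3 of Fact~\ref{fac:basic}, each tight cap contributes at least $q_ie^{s_i}/4\ge\lambda/4$ to $G(1)$. Thus
\[
G(1)\ge r\lambda/32\ge10t\sqrt{nr}\ge\mu+t,
\]
where the last step is Eq.~\eqref{eq:mu}. So $m(y+v)\ge1$. The entries of $\exp(y+v)$ are $O(\sqrt n)$, and bisection finds $\tau\in[0,1]$ with $|m(y+\tau v)-1|\le t$. The second point is $\widehat y:=y+\tau v$. For this $\tau$,
\begin{equation}\label{eq:G}
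G(\tau)\le\mu+2t\le11t\sqrt{nr}.
\end{equation}
Let $p:=\exp(\widehat y)$. It remains to bound $\|p-q\|_2$.

{\bf Step 3. Small entries.}
If $q_i\le\lambda$, then $\max\{q_i,p_i\}\le e\lambda$. So
\[
\sum_{i:q_i\le\lambda}(p_i-q_i)^2\le\sum_{i:q_i\le\lambda}2\max\{q_i,p_i\}\,q_i\psi(\tau v_i)\le2e\lambda\,G(\tau)=O(nt^2),
\]
where the first step is Part 3 of Fact~\ref{fac:basic}, and the last uses Eq.~\eqref{eq:G} and the choice of $\lambda$.

{\bf Step 4. Large entries.}
If $q_i>\lambda$, then $s_i=1$. Since $\lambda\ge320t$, Eq.~\eqref{eq:P} also gives $i\in H$ and $q_i\le2b_i$. Hence
\[
\sum_{i:q_i>\lambda}(p_i-q_i)^2\le16\sum_{i\in H}b_i^2v_i^2\le512t^2Q_R(v)\le2048t^2\sum_{j\in T}v_j^2\le2048\cdot121\,t^2\sum_{j\in T}s_j^2,
\]
where the first step is Part 4 of Fact~\ref{fac:basic}, the second is the definition of $w_i$, the third is Lemma~\ref{lem:free}, and the last uses the caps and floors.

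For $j\in T$, the inequality $\ln b_j\le\ell_j$ gives
\[
s_j\le1+\ln\frac{\lambda}{4t}+\ln\frac{4t}{b_j}+|y_j-\ell_j| .
\]
We use $\ln^2u\le u$ for $u\ge1$ on the second term, (c) on the third and (a) on the fourth. This yields
\[
\sum_{j\in T}s_j^2\le4\big(r+240\sqrt{nr}+6n+2r+3\big)=O(n).
\]

Steps 3 and 4 give $\|p-q\|_2=O(t\sqrt n)$. Therefore $\|\sigma(\widehat y)-b\|_2\le t+\|p-q\|_2+\|q-b\|_2=O(t\sqrt n)$.
\end{proof}

\section{Attention Regression and Exponential Regression}\label{sec:att}

Section~\ref{sec:helly} recalls a covering argument. Section~\ref{sec:rows} applies it to several softmax units with shared parameters, and to the problem without normalization.

\subsection{A Covering Tool}\label{sec:helly}

\begin{lemma}[after \cite{ak98,be85}]\label{lem:helly}
If the following conditions hold
\begin{itemize}
\item $K_0\subseteq\R^D$ is nonempty, and finitely many sets $K_a\subseteq K_0$ have rational weights $c_a>0$,
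\item all these sets are given as projections of rational polyhedra,
\end{itemize}
then in polynomial time we can find $x\in K_0$ with $c(x)\le(D+1)c(x^*)$ for every $x^*$. Here $c(x):=\sum_{a:x\notin K_a}c_a$.
\end{lemma}
\begin{proof}
While the sets of positive remaining weight have no common point, find a minimal subfamily with no common point by linear programming. By Helly's theorem it has at most $D+1$ members. Subtract their smallest remaining weight $u$ from each of them. Every round brings some weight to zero. At the end, return a point of $K_0$ that lies in all sets of positive remaining weight.

A round removes weight at most $(D+1)u$ in total, and at least $u$ from sets that miss $x^*$. Every set that misses $x$ has lost all its weight.
\end{proof}

\subsection{Many Rows, and No Normalization}\label{sec:rows}

\begin{lemma}\label{lem:rows}
Let a rational $t>0$ be given, and suppose that some $x^*\in\R^D$ has loss at most $t^2$.
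\begin{itemize}
\item Part 1. For the loss $\sum_{j=1}^M\|\sigma(A^{(j)}x)-b_j\|_2^2$, with $A^{(j)}\in\R^{n\times D}$ and probability vectors $b_j$, we can find a point of loss $O(nDt^2)$ in polynomial time.
\item Part 2. For the loss $\|\exp(Ax)-b\|_2^2$ with $b\ge0$, we can find a point of loss $O(Dt^2)$ in polynomial time.
\end{itemize}
\end{lemma}
\begin{proof}
Use the thresholds $\rho\in\{t,t/2,\dots,\rho_0\}$, where $\rho_0$ is the first one that is at most $t/(Mn)$. In Part 2, take $M=1$.

{\bf Proof of Part 1.}
Take $J_{ji},\phi_{ji}$ from Lemma~\ref{lem:pl} for the range $[(b_{ji}-t)_+,b_{ji}+t]$ and precision $\rho_0/n$. Let $K_0$ consist of the $x$ for which there are scalars $z_j$ such that $y_j:=A^{(j)}x-z_j{\bf 1}_n$ satisfies $y_{ji}\in J_{ji}$ and $\sum_i\phi_{ji}(y_{ji})\le1$, for all $j$ and $i$. For $\rho<b_{ji}$, define $K_{j,i,\rho}$ by adding the constraint $y_{ji}\ge g$, where $g$ is rational and $b_{ji}-\rho-\rho_0\le e^g\le b_{ji}-\rho$. Give this set weight $\rho^2$.

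Taking $z_j=\ln m(A^{(j)}x^*)$ shows that $x^*\in K_0$. It also shows that $x^*\notin K_{j,i,\rho}$ only if $\rho<b_{ji}-\sigma(A^{(j)}x^*)_i$. Summing geometric series gives $c(x^*)\le4t^2/3$. Let $x$ be given by Lemma~\ref{lem:helly}, and put $p_j:=\sigma(A^{(j)}x)$ and $u_{ji}:=(b_{ji}-p_{ji})_+$.

Every feasible $y_j$ has mass at most $1+\rho_0$. So $x\in K_0$ implies $u_{ji}\le3t$, and $x\in K_{j,i,\rho}$ implies $u_{ji}\le3\rho$. If $u_{ji}>3\rho_0$, take the largest threshold $\rho$ with $3\rho<u_{ji}$. Then $u_{ji}\le6\rho$ and $x\notin K_{j,i,\rho}$. Hence
\[
\sum_{j,i}u_{ji}^2\le36\,c(x)+9Mn\rho_0^2=O(Dt^2).
\]
Since $p_j$ and $b_j$ both have mass one, $\|p_j-b_j\|_2\le\|p_j-b_j\|_1=2\|u_j\|_1\le2\sqrt n\|u_j\|_2$.

{\bf Proof of Part 2.}
Take $J_{i,\rho}$ from Lemma~\ref{lem:pl} for the range $[(b_i-\rho)_+,b_i+\rho]$ and precision $\rho$. Let $K_0:=\{x:(Ax)_i\in J_{i,t}\text{ for all }i\}$. Give $K_{i,\rho}:=\{x\in K_0:(Ax)_i\in J_{i,\rho}\}$ weight $\rho^2$. Again $x^*\in K_0$ and $c(x^*)\le4t^2/3$. With $u_i:=|e^{(Ax)_i}-b_i|$, membership in $K_0$ implies $u_i\le2t$, and membership in $K_{i,\rho}$ implies $u_i\le2\rho$. The estimate of Part 1 gives $\sum_iu_i^2=O(Dt^2)$.
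\end{proof}

\section{Softmax Regression is Hard}\label{sec:hard}

Section~\ref{sec:known} states the results that we reduce from. Section~\ref{sec:gadget} builds a gadget. Sections~\ref{sec:hardrel} and~\ref{sec:hardadd} treat relative and additive error.

\subsection{Known Hardness Results}\label{sec:known}

Let $\alpha$ be the independence number of a graph on the vertex set $[N]$ with edge set $E$. Gap-ETH asserts that, for some $\gamma_0>0$, it takes time exponential in the number of variables to distinguish satisfiable 3-CNF formulas with linearly many clauses from those in which every assignment violates a $\gamma_0$ fraction of the clauses. Below, $g$ denotes any computable function.

\begin{fact}\label{fac:hard}
\leavevmode
\begin{itemize}
\item Part 1 \cite{has99,zuc07}. For every $\gamma>0$, it is NP-hard to estimate $\alpha$ within a factor $N^{1-\gamma}$.
\item Part 2 \cite{lin21}. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm distinguishes $\alpha\ge k$ from $\alpha<k/100$ in time $g(k)N^{O(1)}$.
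\item Part 3 \cite{cck+17}. Under Gap-ETH, no algorithm does so in time $g(k)N^{o(k)}$.
\end{itemize}
\end{fact}

\subsection{A Gadget}\label{sec:gadget}

\begin{definition}\label{def:gadget}
Let a graph, a matrix $W\in\mathbb{Z}^{N\times h}$ and integers $s,c\ge1$ be given. The parameters are $x=(x_0,x_1,x')\in\R^{2+h}$, and we write $z:=Wx'$. The entries of $Ax$, called logits, are
\begin{itemize}
\item two \emph{anchors}, $x_1$ and $x_1-x_0$;
\item for each $(v_1,\dots,v_s)\in[N]^s$, $c$ copies of the \emph{reward} $2(z_{v_1}+\dots+z_{v_s})$;
\item for the $e$-th edge $\{u,v\}$, the \emph{guard} $s(z_u+z_v)+M_ex_0$.
\end{itemize}
Thus $n=2+cN^s+|E|$. Let $\Delta:=\lceil\log_2(2n)\rceil$ and $\beta:=(h+1)!\,(2\max_{v,j}|W_{vj}|+1)^{h+1}$. The offsets are either \emph{plain}, $M_e:=(s+2)\Delta$, or \emph{spread}, $M_e:=(s+h+3)\beta\Delta(\beta+1)^e$.

Let $b^\circ:=(1/2,0,\dots,0)$. The target is the probability vector $b:=b^\circ+{\bf 1}_n/(2n)$.
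\end{definition}

Write $L^\circ$ and $\OPT^\circ$ for the loss and the optimum with target $b^\circ$. Since $f(x)$ has mass one, expanding the square gives
\begin{equation}\label{eq:shift}
L^\circ(x)=L(x)+1/(4n).
\end{equation}

\begin{lemma}\label{lem:gadget}
The instance of Definition~\ref{def:gadget} has the following properties.
\begin{itemize}
\item Part 1. Let $I$ be a nonempty independent set. If some $Wx'$ is zero on $I$ and negative elsewhere, then $\OPT^\circ\le1/(4c|I|^s)$.
\item Part 2. With plain offsets, $\OPT^\circ\ge1/(100(c\alpha^s+|E|))$.
\item Part 3. With spread offsets, $\OPT^\circ\ge1/(100(c\alpha^s+h+1))$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
Use the parameters $(\tau,\ln(c|I|^s),\tau^2x')$ and let $\tau\to\infty$. The $c|I|^s$ rewards indexed by $I^s$ equal $0$. All other rewards, all guards and the second anchor tend to $-\infty$. In the limit the first anchor has mass $1/2$, and these rewards share the other half equally.

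{\bf Proof of Part 2.}
We may assume $L^\circ(x)\le1/100$. Then $p:=f(x)$ has $p_1\in[0.4,0.6]$ and $p_2\le0.1$. So $x_0=\ln(p_1/p_2)>1$, and the rewards and guards have total mass at least $0.3$.

Let $\Theta$ be the largest logit of a reward or guard. Call such a row \emph{active} if its logit is at least $\Theta-\Delta$. The exponentials of the inactive rewards and guards sum to at most $ne^{\Theta-\Delta}\le e^\Theta/2$. So the active rows have mass at least $0.2$. If there are $K$ of them, the Cauchy--Schwarz inequality gives $L^\circ(x)\ge1/(25K)$.

It remains to show that at most $c\alpha^s$ rewards are active. Let $\bar z:=\max_vz_v$, and suppose that some reward is active. Then $2s\bar z\le\Theta\le2s\bar z+\Delta$. Every vertex in an active tuple lies in $I:=\{v:z_v\ge\bar z-\Delta/2\}$. An edge inside $I$ would have a guard with logit at least
\[
2s\bar z-s\Delta+M_e>2s\bar z+\Delta\ge\Theta,
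\]
which is impossible. So $I$ is independent.

{\bf Proof of Part 3.}
The argument above only used $M_e>(s+1)\Delta$. It therefore suffices to show that at most $h+1$ guards are active. Suppose that $h+2$ are. Their vectors $(W_{u,*}+W_{v,*},1)\in\mathbb{Z}^{h+1}$ are linearly dependent. By Cramer's rule, there is a nonzero integer dependence $\chi$ with $|\chi_e|\le\beta$. Writing $y_e$ for the logit of guard $e$, we get
\[
x_0\Big|\sum_e\chi_eM_e\Big|=\Big|\sum_e\chi_e(y_e-\Theta)\Big|\le(h+2)\beta\Delta .
\]
The integer $\sum_e\chi_e(\beta+1)^e$ is nonzero, because its leading term exceeds the rest in absolute value. So the left side is at least $(s+h+3)\beta\Delta$, a contradiction.
\end{proof}

\subsection{Relative Error}\label{sec:hardrel}

\begin{lemma}\label{lem:hardrel}
Fix $\gamma\in(0,1)$. It is NP-hard to find $x$ with $L(x)\le n^{1-\gamma}\OPT+1/(4n)$. This holds even if $b$ is a probability vector, $d\le n^\gamma$, and $A$ has integer entries of magnitude $O(\log n)$.
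\end{lemma}
\begin{proof}
Use $W=I_N$, $c=1$, $s=\lceil6/\gamma\rceil$ and plain offsets. For large $N$, we have $n\le2N^s$ and $d=N+2\le n^\gamma$. By Eq.~\eqref{eq:shift}, $\OPT^\circ\ge\max\{\OPT,1/(4n)\}$. So a point $x$ as in the statement has $L^\circ(x)\le3n^{1-\gamma}\OPT^\circ$. Lemma~\ref{lem:gadget} gives
\[
\frac1{100N^2\alpha^s}\le L^\circ(x)\le\frac{3n^{1-\gamma}}{4\alpha^s}.
\]
Evaluating $L^\circ(x)$ within a constant factor now determines $\alpha$ within a factor $O(N^{1-\gamma+2/s})$. For large $N$ this is at most $N^{1-\gamma/2}$. Apply Part 1 of Fact~\ref{fac:hard}.
\end{proof}

\subsection{Additive Error}\label{sec:hardadd}

\begin{lemma}\label{lem:hardadd}
Consider finding $x$ with $L(x)\le\OPT+\epsilon$ when $b$ is a probability vector.
\begin{itemize}
\item Part 1. This is impossible in time $g(1/\epsilon)\poly(\size)$ unless $\mathrm{FPT}=\mathrm{W}[1]$. Under Gap-ETH, it is impossible in time $g(1/\epsilon)\,\size^{o(1/\epsilon)}$.
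\item Part 2. Under Gap-ETH, it is impossible in time $2^{o(1/\epsilon)}\poly(\size)$, even if $\rank(A)\ge30/\epsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
Let $k\le N$. Use $W_{vj}=v^j$ for $0\le j\le2k$, so that $h=2k+1$. Take $s=1$, $c=400$ and spread offsets. The instance has size $N^{O(1)}$, with an exponent independent of $k$.

If $I$ is an independent set of size $k$, then $z_v=-\prod_{u\in I}(v-u)^2$ lies in the range of $W$. So $\OPT^\circ\le1/(1600k)$. If $\alpha<k/100$, then $c\alpha+h+1\le8k$, so $\OPT^\circ\ge1/(800k)$. By Eq.~\eqref{eq:shift}, accuracy $\epsilon=1/(2000k)$ separates the two cases. Apply Parts 2 and 3 of Fact~\ref{fac:hard}.

{\bf Proof of Part 2.}
Given a graph with $N\ge25$, use free parameters $x_0,x_1,z_1,\dots,z_N$ and the following logits:
\begin{itemize}
\item $x_1$ with target $1/2$, and $x_1-x_0$ with target $0$;
\item $z_v$ with target $1/(2N)$, for each vertex $v$;
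\item $(z_u+z_v)/2+Nx_0$ with target $0$, for each edge $\{u,v\}$;
\item $N^2$ further logits with target $0$, each equal to a new free parameter.
\end{itemize}
The rank is at least $N^2$. We claim that
\begin{equation}\label{eq:cover}
\Big|\OPT-\frac{N-\alpha}{4N^2}\Big|\le\frac1{N^2}.
\end{equation}

For the upper bound, take a maximum independent set $I$. Let $x_0=\tau$, let $z_v=-\tau^2$ off $I$, and let $\tau\to\infty$. Choose the other parameters so that, in the limit, the first row and the rows of $I$ meet their targets and the further logits share the remaining mass equally. The further logits then cost at most $1/(4N^2)$.

For the lower bound, we may assume $L(x)\le1/100$, so that $x_0>1$ as before. The row of an edge $\{u,v\}$ has probability $\sqrt{p_up_v}\,e^{Nx_0}\le1$, where $p_v$ is the probability of the row of $v$. So $\min\{p_u,p_v\}\le e^{-N}\le N^{-2}$. Hence at least $N-\alpha$ vertices have $p_v\le N^{-2}$. Each of them costs at least $1/(4N^2)-1/N^3$. This proves Eq.~\eqref{eq:cover}.

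The standard reduction \cite{kar72} maps a 3-CNF formula with $m_0$ clauses to a graph with $m_0\le N\le3m_0$, in which $\alpha$ is the maximum number of simultaneously satisfiable clauses. By Eq.~\eqref{eq:cover}, the two cases of Gap-ETH differ in $\OPT$ by at least $\gamma_0/(12N)-2/N^2$. For large $N$, accuracy $\epsilon=\gamma_0/(30N)$ separates them, and $N^2\ge30/\epsilon$.
\end{proof}

\section{Main Result}\label{sec:main}

\begin{algorithm}[ht]
\caption{An $O(n)$-approximation for softmax regression.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{SampleFitRestore}{$A,b,\zeta,\delta$}
\State Replace $b$ by its Euclidean projection onto the probability simplex
\For{$t=2,1,1/2,\dots$, ending with the first $t$ such that $C_0nt^2\le\zeta/4$}
\State Build $w$, $\ell$ and $P$ \Comment{Definition~\ref{def:P}}
\For{$\lceil10n\ln(1/\delta)\rceil$ independent trials}
\State Draw $\theta$ and $R$ \Comment{Lemma~\ref{lem:good}}
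\State Compute $y^R$ and the pivots $T(R)$ \Comment{Definition~\ref{def:pivot}}
\State Record $y^R$, and also $y^R+\tau v$ if $|T(R)|\ge16$ \Comment{Lemma~\ref{lem:restore}}
\EndFor
\EndFor
\State Evaluate $\|\sigma(y)-b\|_2^2$ within $\zeta/8$ at every recorded $y$
\State \Return $x$ with $f(x)=\sigma(y)$ for the best recorded $y$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Relative error]\label{thm:rel}
There is an absolute constant $C$ such that the following hold.
\begin{itemize}
\item Part 1. Let $A\in\mathbb{Q}^{n\times d}$, $b\in\mathbb{Q}^n$ and $\zeta,\delta\in(0,1)$. Algorithm~\ref{alg:main} runs in time $\poly(\size,\log(1/\zeta),\log(1/\delta))$. With probability at least $1-\delta$, it returns $x$ with
\[
L(x)\le Cn\cdot\OPT+\zeta .
\]
\item Part 2. For every $\gamma\in(0,1)$, there is no $n^{1-\gamma}$-approximation unless $\mathrm{P}=\mathrm{NP}$, and no randomized one unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds on the instances of Lemma~\ref{lem:hardrel}.
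\end{itemize}
\end{theorem}
\begin{proof}
{\bf Proof of Running Time.}
There are $O(\log(n/\zeta))$ values of $t$. Each $\phi_i$ has $O(n)$ pieces, and each trial takes polynomial time by Fact~\ref{fac:poly} and Lemma~\ref{lem:restore}. We draw $\theta$ and each coin with $O(\log n)$ random bits. This changes the law of $R$ by at most $1/(10n)$ in total variation.

{\bf Proof of Approximation.}
Let $b'$ be the projection of $b$, which is rational and computable by Fact~\ref{fac:poly}. Let $L'$ and $\OPT'\le2$ refer to the target $b'$. Take the smallest listed $t$ with $t^2>\OPT'$. It satisfies the assumptions of Section~\ref{sec:pivot}. Either $t^2\le4\OPT'$ or $t$ is the last value.

By Lemma~\ref{lem:good}, each trial for this $t$ draws a good set with probability at least $1/(10n)$. So some trial does with probability at least $1-\delta$. Lemma~\ref{lem:restore} then gives $L'(x)\le4C_0n\OPT'+\zeta/2$.

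Every $p$ in the simplex satisfies $\|p-b\|_2^2\ge\|p-b'\|_2^2+\|b'-b\|_2^2$. Hence $\OPT\ge\OPT'+\|b'-b\|_2^2$, and
\[
L(x)\le2L'(x)+2\|b'-b\|_2^2\le(8C_0n+2)\OPT+\zeta .
\]

{\bf Proof of Hardness.}
Apply Lemma~\ref{lem:hardrel} with $\zeta=1/(4n)$.
\end{proof}

\begin{theorem}[Additive error]\label{thm:add}
Let $A\in\mathbb{Q}^{n\times d}$, let $b\in\mathbb{Q}^n$ satisfy $\|b\|_1\le1$, and let $\epsilon\in(0,1)$. A deterministic algorithm returns $x$ with $L(x)\le\OPT+\epsilon$ in time $n^{O(1/\epsilon)}\poly(\size)$. If $\rank(A)\ge30/\epsilon$, the time is $2^{O(1/\epsilon)}\poly(\size)$. Under Gap-ETH, $O(1/\epsilon)$ cannot be replaced by $o(1/\epsilon)$ in either bound.
\end{theorem}
\begin{proof}
Let $k=\lceil30/\epsilon\rceil$. If $\dim V\ge k$, use the list of Lemma~\ref{lem:highrank}. It contains a point of loss at most $\OPT+29/k$. Otherwise use the list of Lemma~\ref{lem:net}. By Part 2 of Fact~\ref{fac:basic}, it contains a point of loss at most $\OPT+12/k$. Evaluate each listed loss within $1/(2k)$ and return the best point. The lower bounds are Lemma~\ref{lem:hardadd}.
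\end{proof}

\begin{theorem}[Attention and exponential regression]\label{thm:att}
\leavevmode
\begin{itemize}
\item Part 1. Attention regression has a deterministic $O(nd^2)$-approximation. Exponential regression with $b\ge0$ has a deterministic $O(d)$-approximation.
\item Part 2. For every $\gamma\in(0,1)$, an $n^{1-\gamma}$-approximation for attention regression is NP-hard, even if $d\le n^\gamma$.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf Proof of Part 1.}
Each row of $A_1XA_2^\top$ is linear in the $D=d^2$ entries of $X$. Project each row of $B$ onto the simplex, which costs a constant factor as in Theorem~\ref{thm:rel}. For either problem, start from a $t$ whose square exceeds the loss at $0$. Halve $t$ until the bound of Lemma~\ref{lem:rows} is below $\zeta/4$. Run that lemma for each $t$ with $K_0\ne\emptyset$, and return the best point.

{\bf Proof of Part 2.}
Given $(A,b)$ from Lemma~\ref{lem:hardrel}, let $A_1={\bf 1}_ne_1^\top$, $A_2=A$ and $B={\bf 1}_nb^\top$. The loss of $X$ is then exactly $n\cdot L(X^\top e_1)$.
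\end{proof}

\begin{thebibliography}{WZDD23}
\small
\bibitem[AK98]{ak98} E.~Amaldi and V.~Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. \emph{Theoretical Computer Science}, 209, 1998.
\bibitem[AS23]{as23} J.~Alman and Z.~Song. Fast attention requires bounded entries. arXiv:2302.13214, 2023.
\bibitem[Ata26]{ata26} M.~Ataei. Conic certification of transformer attention. arXiv:2611.00585, 2026.
\bibitem[BE85]{be85} R.~Bar-Yehuda and S.~Even. A local-ratio theorem for approximating the weighted vertex cover problem. \emph{Annals of Discrete Mathematics}, 25, 1985.
\bibitem[BF81]{bf81} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3, 1981.
\bibitem[BK02]{bk02} P.~Berman and M.~Karpinski. Approximating minimum unsatisfiability of linear equations. In \emph{SODA}, 2002.
\bibitem[BS92]{bs92} P.~Berman and G.~Schnitger. On the complexity of approximating the independent set problem. \emph{Information and Computation}, 96, 1992.
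\bibitem[CCK+17]{cck+17} P.~Chalermsook, M.~Cygan, G.~Kortsarz, B.~Laekhanukit, P.~Manurangsi, D.~Nanongkai, and L.~Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In \emph{FOCS}, 2017. arXiv:1708.04218.
\bibitem[Cla95]{cla95} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42, 1995.
\bibitem[CLM+15]{clm+15} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.
\bibitem[CWW19]{cww19} K.~L. Clarkson, R.~Wang, and D.~P. Woodruff. Dimensionality reduction for Tukey regression. arXiv:1905.05376, 2019.
\bibitem[DGK+20]{dgk+20} I.~Diakonikolas, S.~Goel, S.~Karmalkar, A.~R. Klivans, and M.~Soltanolkotabi. Approximation schemes for ReLU regression. arXiv:2005.12844, 2020.
\bibitem[DLS23]{dls23} Y.~Deng, Z.~Li, and Z.~Song. Attention scheme inspired softmax regression. arXiv:2304.10411, 2023.
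\bibitem[DWX18]{dwx18} S.~S. Dey, G.~Wang, and Y.~Xie. An approximation algorithm for training one-node ReLU neural network. arXiv:1810.03592, 2018.
\bibitem[FB81]{fb81} M.~A. Fischler and R.~C. Bolles. Random sample consensus. \emph{Communications of the ACM}, 24, 1981.
\bibitem[Gal63]{gal63} D.~Gale. Neighborly and cyclic polytopes. \emph{Proceedings of Symposia in Pure Mathematics}, 7, 1963.
\bibitem[GLS88]{gls88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[GSX23]{gsx23} Y.~Gao, Z.~Song, and S.~Xie. In-context learning for attention scheme: from single softmax regression to multiple softmax regression via a tensor trick. arXiv:2307.02419, 2023.
\bibitem[GSY23]{gsy23} Y.~Gao, Z.~Song, and J.~Yin. An iterative algorithm for rescaled hyperbolic functions regression. arXiv:2305.00660, 2023.
\bibitem[GW01]{gw01} B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 25, 2001.
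\bibitem[H{\aa}s99]{has99} J.~H{\aa}stad. Clique is hard to approximate within $n^{1-\epsilon}$. \emph{Acta Mathematica}, 182, 1999.
\bibitem[Kar72]{kar72} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 1972.
\bibitem[KTK79]{ktk79} M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan. Polynomial solvability of convex quadratic programming. \emph{Doklady Akademii Nauk SSSR}, 248, 1979.
\bibitem[Lin21]{lin21} B.~Lin. Constant approximating $k$-clique is W[1]-hard. In \emph{STOC}, 2021. arXiv:2102.04769.
\bibitem[LSX+23]{lsx+23} S.~Li, Z.~Song, Y.~Xia, T.~Yu, and T.~Zhou. The closeness of in-context learning and weight shifting for softmax regression. arXiv:2304.13276, 2023.
\bibitem[LSZ23]{lsz23} Z.~Li, Z.~Song, and T.~Zhou. Solving regularized exp, cosh and sinh regression problems. arXiv:2303.15725, 2023.
\bibitem[VSP+17]{vsp+17} A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N. Gomez, {\L}.~Kaiser, and I.~Polosukhin. Attention is all you need. In \emph{NeurIPS}, 2017.
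\bibitem[WZDD23]{wzdd23} P.~Wang, N.~Zarifis, I.~Diakonikolas, and J.~Diakonikolas. Robustly learning a single neuron via sharpness. arXiv:2306.07892, 2023.
\bibitem[Zuc07]{zuc07} D.~Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing}, 3, 2007.
\end{thebibliography}

\end{document}
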